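# Least-Squares Matrix Recovery from Row-and-Column Affine Measurements: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wagner and Zuk proposed recovering a low-rank matrix from noisy combinations of its rows and of its columns. They posed the task as rank-constrained least squares and gave a fast approximate solver, SVLS, to be refined by gradient descent. We ask whether the least-squares solution is as accurate as its approximation, and show that it can be far worse. For an $n\times n$ matrix, $k$ Gaussian measurements on each side and noise level $\tau$, SVLS has error $O(\tau n/\sqrt k)$. If the rank is overestimated, even by one, and $1\ll k\ll n$, least squares loses an unbounded factor, for every matrix and every noise level. For $k=\alpha n$, an overestimated rank and a signal well above the noise, we prove a sharp threshold: least squares attains the SVLS rate if and only if $\alpha>1/2$. Below the threshold and at small noise, it loses a factor of order at least $\sqrt k$. Above the threshold we find the exact asymptotic error when whole rows and columns are sampled.

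**Keywords:** low-rank matrix recovery, row and column measurements, maximum likelihood, phase transition

## 1 Introduction

In the row-and-column model of Wagner and Zuk [15], an unknown $n_1\times n_2$ matrix $X$ of low rank is observed through noisy versions of two products, $A^{(R)}X$ and $XA^{(C)}$. The model covers two-sided sketching. It also covers tables in which some rows and columns are seen in full and the remaining block is missing.

Wagner and Zuk formulate recovery as minimization of a squared loss over matrices of rank at most $r$. For Gaussian noise the minimizer is the maximum likelihood estimator. Since the problem is non-convex, they introduce a spectral algorithm, SVLS, and bound its error. They then suggest gradient descent from its output to lower the loss further. They give no error bound for the minimizer itself.

We ask whether this minimizer is worth reaching. The answer depends on whether the fit has *spare rank*, which happens when $r$ exceeds the rank of $X$ or when some singular values of $X$ are below the noise. Spare rank does not harm SVLS. Writing $\alpha$ and $\beta$ for the limiting fractions of row and column measurements, we prove the following for least squares with spare rank.

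(i) If $\alpha=\beta=0$, its error exceeds the SVLS rate by an unbounded factor, whatever the other singular values are.

(ii) If $\alpha,\beta>0$ and the other singular values are well above the noise, it attains the SVLS rate exactly when $\alpha+\beta>1$. Equivalently, the block measured twice must have more entries than the block never measured.

(iii) Above this threshold the squared error is of order $\tau^2n/(\alpha+\beta-1)$. Below it, every matrix whose loss is close to optimal is inaccurate, and the lower bound on its error grows as the loss improves.

### 1.1 Prior Work

We group earlier results by the estimator they analyze.

Guarantees for two-sided sketches concern explicit reconstruction formulas. Besides [15], Tropp et al. [14] treat noiseless sketches of a general matrix. Ma, Stöger and Zhu [11] allow noisy sketches, and their bounds need neither the exact rank nor a bounded condition number.

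For a missing block, Cai, Cai and Zhang [5] point out that completion by a Schur complement is unstable, and they stabilize it by truncation. Bai and Ng [1] and Yan and Wainwright [16] analyze spectral estimators for panels with strong factors; see [3] for recent work in that setting.

For least squares itself, overestimating the rank is harmless under a restricted isometry (Section 2.1). In a fully observed panel, Moon and Weidner [13] show that it leaves even the limiting distribution of regression coefficients unchanged. With missing entries, Gillis and Glineur [7] prove NP-hardness and note that the infimum need not be attained. These worst-case facts do not describe typical noise. We know of no earlier result giving the error of least squares with spare rank in the row-and-column model, or the threshold at which it breaks down.

## 2 Preliminaries and Notations

We write $\|\cdot\|_F,\|\cdot\|_2,\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\circ$ for the entrywise product. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in decreasing order. The orthogonal projection on the column space of $M$ is $P_M$, and $P_M^\perp=I-P_M$. "With high probability" means with probability tending to one.

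Let $A^{(R)}$ be $k_1\times n_1$ and $A^{(C)}$ be $n_2\times k_2$. Put $n=\max(n_1,n_2)$, $k=\max(k_1,k_2)$ and $m_i=n_i-k_i$. We observe
$$B^{(R)}=A^{(R)}X+Z^{(R)},\qquad B^{(C)}=XA^{(C)}+Z^{(C)},\tag{1}$$
where $\operatorname{rank}X\le r$ and all noise entries are independent $N(0,\tau^2)$. The loss is
$$\mathcal F(Y)=\|A^{(R)}Y-B^{(R)}\|_F^2+\|YA^{(C)}-B^{(C)}\|_F^2.\tag{2}$$

We keep $r$ fixed and let $k\to\infty$. Both $X$ and $\tau>0$ may depend on $n$. Throughout, we assume that for some constant $L$:

- **(A1)** The ratios $n_1/n_2$ and $k_1/k_2$ have limits in $(1/L,L)$. Also $k_1/n_1\to\alpha$ and $k_2/n_2\to\beta$, with $\alpha,\beta<1-1/L$.
- **(A2)** The singular values of $A^{(R)}$ and $A^{(C)}$ lie in $[1/L,L]$.
- **(A3)** For the compact SVD $X=U\Sigma V^T$, both $\frac{n_1}{k_1}U^TP_{A^{(R)T}}U-I$ and $\frac{n_2}{k_2}V^TP_{A^{(C)}}V-I$ tend to zero.

Both ensembles of [15] satisfy (A2) and (A3) in probability, so our theorems apply to them after conditioning on the design.

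1. **Gaussian Rows and Columns (GRC).** The design entries are independent $N(0,1/n)$, as in the simulations of [15]. No condition on $X$ is needed.
2. **Row and Column Matrix Completion (RCMC).** Rows and columns are selected independently at random and observed in full. It suffices that $X$ be $\mu$-incoherent with $\mu=o(k)$, meaning that the rows of $U$ and $V$ have squared norms $O(\mu r/n)$. Then (A3) follows from Chebyshev's inequality.

### 2.1 Comparison to Standard Designs

For a dense Gaussian design, the inequality $\mathcal F(\hat X)\le\mathcal F(X)$ bounds the measurements of $\hat X-X$. The restricted isometry property [6] turns this into an error bound of optimal order, whatever the singular values of $X$. This second step is unavailable for row-and-column designs.

**Example 1.** Observe the first row and column of a $2\times2$ matrix, with values $\left(\begin{smallmatrix}\kappa&1\\1&?\end{smallmatrix}\right)$. The rank-one fit puts $1/\kappa$ in the missing position.

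A small $\kappa$ looks like an accident of the data. We show that in high dimension, below the threshold, Gaussian noise typically drives least squares to such a configuration.

## 3 Estimators for Recovery of $X$

### 3.1 SVLS

SVLS takes the top $r$ left singular vectors $\hat U$ of $B^{(C)}$ and forms $\hat U(A^{(R)}\hat U)^\dagger B^{(R)}$. It repeats this with rows and columns exchanged, and keeps the candidate with the smaller loss. Our benchmark is
$$e_*=\tau n/\sqrt k .$$

**Proposition 1** (Wagner and Zuk [15]). *In the GRC model, the output of SVLS satisfies $\|\hat X-X\|_F\le Ce_*$ with high probability.*

We recall the argument in Section 6.1, to confirm that it allows $\operatorname{rank}X<r$.

### 3.2 Least Squares

**Definition 1.** A matrix $\hat X$ of rank at most $r$ is a *$\delta$-minimizer* if
$$\mathcal F(\hat X)\le\inf_{\operatorname{rank}Y\le r}\mathcal F(Y)+\delta\tau^2 .$$

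Our results hold simultaneously for all $\delta$-minimizers. They therefore do not depend on whether the infimum is attained, or on the algorithm used.

## 4 Performance Guarantees and Lower Bounds

### 4.1 Few Measurements

We begin with $k\ll n$, the regime in which the design saves the most measurements.

**Theorem 1.** *Let $\alpha=\beta=0$ and $\sigma_r(X)=o(e_*)$. For every $\varepsilon>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\varepsilon$, every $1$-minimizer satisfies*
$$\|\hat X-X\|_F\ \ge\ c\,e_*\min\Big\{\sqrt k,\ \Big(\frac nk\Big)^{1/4},\ \frac{e_*}{\sigma_r(X)}\Big\}.$$

The proof is in the Appendix, Section 6.3. The minimum tends to infinity. If $\operatorname{rank}X<r$ and $k\le n^{1/3}$, the bound is $c\tau n$, which does not decrease with $k$.

### 4.2 Proportional Case

Now let $\alpha,\beta>0$, so that $e_*\asymp\tau\sqrt n$. Fix $0\le s<r$ and put $q=r-s$. We assume that $s$ singular values are above the noise and the rest are below it:
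$$\eta:=\frac{\tau\sqrt n}{\sigma_s(X)}+\frac{\sigma_{s+1}(X)}{\tau\sqrt n}\to0\qquad(\sigma_0=\infty).\tag{3}$$
This covers matrices of rank $s$, and also ill-conditioned matrices of rank exactly $r$. Set
$$\gamma=\alpha+\beta-1,\qquad\Lambda=(\sqrt{n_1}+\sqrt{n_2})^2 .$$

#### 4.2.1 Below the Threshold

**Theorem 2.** *Assume (3), $\gamma<0$ and $\delta=o(n)$. For every $\varepsilon>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\varepsilon$, every $\delta$-minimizer satisfies*
$$\|\hat X-X\|_F\ \ge\ \frac{c\,\tau n}{\sqrt{1+\delta+\eta n}} .$$

The proof is in Section 6.5. The bound is always of larger order than $e_*$. For $\delta\le1$ and $\eta\le1/n$ it has order $\sqrt k\,e_*$.

#### 4.2.2 At and Above the Threshold

**Theorem 3.** *Assume (3), $\gamma\ge0$ and $\delta=o(n)$. With high probability, the following hold uniformly over $\delta$-minimizers.*

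*(i) If $\gamma=0$, then $\|\hat X-X\|_F/e_*\to\infty$. If $\gamma>0$, then*
$$c\,\tau^2n/\gamma\ \le\ \|\hat X-X\|_F^2\ \le\ C\tau^2n/\gamma,$$
*where $c,C>0$ depend only on $r$ and $L$.*

*(ii) In the RCMC model with $\gamma>0$,*
$$\frac{\|\hat X-X\|_F^2}{\tau^2}=s\Big(\frac{k_1}{1+\beta}+\frac{m_1}{\beta}+\frac{k_2}{1+\alpha}+\frac{m_2}{\alpha}\Big)+q\Lambda\,\frac{1-(\alpha-\beta)^2}{2\gamma}+o(n).\tag{4}$$

The proof is in Section 6.6. For square matrices the two theorems give the following.

**Corollary 1.** *In the RCMC model with $n_1=n_2$, $\alpha=\beta$, (3) and $\delta=o(n)$, we have in probability*
$$\frac{\|\hat X-X\|_F^2}{\tau^2n}\ \to\ \begin{cases}\dfrac{2s}{\alpha(1+\alpha)}+\dfrac{2(r-s)}{2\alpha-1},&\alpha>1/2,\\[2mm]\infty,&0<\alpha\le1/2.\end{cases}$$

**Remark 1.** The failure is caused by the spare rank. If (3) holds with $s=r$, Lemma 4 below gives error $O(e_*)$ for all $\alpha,\beta>0$.

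**Remark 2.** In (1), an entry in both a sampled row and a sampled column is observed twice. If it is observed once, as in panel data, the loss has the form (5) below with $\omega=1$. Theorems 1, 2 and 3(i) then hold with the same proofs.

## 5 Discussion

A heuristic explains the threshold. One spare component can fit the leading singular pairs of the noise in the two once-measured blocks simultaneously. To do so it needs no mass on the twice-measured block. Giving it an amplitude $\kappa$ there costs $\kappa^2$ and, after its singular vectors adjust, gains about $(g_1+g_2)\kappa^2$, where
$$g_1=\frac{\sqrt{k_1}}{\sqrt{k_1}+\sqrt{m_2}},\qquad g_2=\frac{\sqrt{k_2}}{\sqrt{k_2}+\sqrt{m_1}} .$$
We have $g_1+g_2<1$ exactly when $k_1k_2<m_1m_2$. In that case $\kappa$ stays small and the missing block is inflated, as in Example 1.

With spare rank below the threshold, a refinement of SVLS that nearly minimizes the loss therefore makes the estimate worse. Our results do not say whether a particular descent method gets that far. We also leave open growing rank, matching upper bounds below the threshold, and singular values of order exactly $\tau\sqrt n$ in the proportional case.

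## 6 Appendix

We rescale so that $\tau=1$, and write $\|\cdot\|$ for the Frobenius or Euclidean norm. Constants $c,C$ do not depend on $n$. Unless a probability is given, estimates hold with high probability, uniformly over the matrices concerned. We freely use the Marchenko–Pastur law and the standard bounds on extreme singular values of Gaussian matrices.

### 6.1 Proof of Proposition 1

Let $E=P_{\hat U}^\perp X$. Then
$$\|EA^{(C)}\|_2\le\sigma_{r+1}(B^{(C)})+\|Z^{(C)}\|_2\le2\|Z^{(C)}\|_2 .$$
The singular values of $V^TA^{(C)}$ are at least $c\sqrt{k/n}$, so $\|E\|\le Ce_*$. The error of the first candidate is
$$-E+\hat U(A^{(R)}\hat U)^\dagger(A^{(R)}E+Z^{(R)}).$$
Since $A^{(R)}$ is independent of $(\hat U,E)$, we have $\|(A^{(R)}\hat U)^\dagger\|_2\le C\sqrt{n/k}$ and $\|A^{(R)}E\|\le C\sqrt{k/n}\,\|E\|$. With $\|Z^{(R)}\|_2\le C\sqrt n$, the error is at most $Ce_*$. The second candidate is symmetric. ∎

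### 6.2 A Canonical Form

Write $A^{(R)}=O_1[\operatorname{diag}(a),0]O_2^T$ and $A^{(C)}=O_3[\operatorname{diag}(b),0]^TO_4^T$ with orthogonal $O_i$. Change variables by
$$Y\mapsto\operatorname{diag}(a,\mathbf 1)\,O_2^TYO_3\operatorname{diag}(b,\mathbf 1).$$
This preserves ranks and changes norms and singular values by a factor of at most $L^2$. For RCMC it only permutes rows and columns.

Split each matrix into a $k_1\times k_2$ *core* $Y_{11}$, two *strips* $Y_{12},Y_{21}$, and the missing block $Y_{22}$. Block rows and columns are $Y_{i\bullet}$ and $Y_{\bullet j}$. A strip entry is now observed once. A core entry is observed twice, with coefficients $1/a_i$ and $1/b_j$. Hence
$$\mathcal F(X)-\mathcal F(X+\Delta)=\Gamma(\mathcal W\Delta),\quad\Gamma(T)=2\langle Z,T\rangle-\|T\|^2,\quad\mathcal W\Delta=\begin{pmatrix}\omega\circ\Delta_{11}&\Delta_{12}\\\Delta_{21}&0\end{pmatrix},\tag{5}$$
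where $\omega_{ij}^2=a_i^{-2}+b_j^{-2}$ and $Z$ is a standard Gaussian matrix.

Put $\rho=\sqrt{k/n}$. Let $U,V$ be orthonormal bases of the column and row spaces of the transformed $X$, or of subspaces of them. By (A3), their upper blocks $U_1,V_1$ have all singular values of order $\rho$. Their lower blocks $U_2,V_2$ have all singular values of order one.

**Lemma 1.** *If $\operatorname{rank}Y\le q$ and both strips have rank $q$, then $Y_{11}$ has rank $q$ and $Y_{22}=Y_{21}Y_{11}^\dagger Y_{12}$. Conversely, for orthogonal projections $P,Q$ of rank $q$, any blocks with $Y_{11}=PY_{11}Q$, $Y_{12}=PY_{12}$ and $Y_{21}=Y_{21}Q$ are limits of the observed blocks of rank-$q$ matrices.*

*Proof.* Since $Y_{1\bullet}$ has rank $q$, we have $Y_{2\bullet}=JY_{1\bullet}$ for some $J$. Then $Y_{21}=JY_{11}$ forces $\operatorname{rank}Y_{11}=q$, so $Y_{12}=Y_{11}Y_{11}^\dagger Y_{12}$. Multiply by $J$. For the converse, perturb the core to have rank $q$ and define $Y_{22}$ by the formula. ∎

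The next lemma is the Chevet–Gordon inequality [8] combined with Gaussian concentration. The general covariance is allowed because adding an independent centred matrix can only increase an expected norm.

**Lemma 2.** *Let $\Xi$ be a centred Gaussian matrix whose entries have covariance matrix $\preceq v^2I$. For fixed $H_1,H_2$ of spectral norm at most one, with probability at least $1-e^{-t^2/2}$,*
$$\|H_1\Xi H_2\|_2\le v(\|H_1\|+\|H_2\|+t).$$

In particular $\|\mathcal WZ\|_2\le C\sqrt n$. The observed part of $\Delta$ has rank at most $2\operatorname{rank}\Delta$, so
$$|\langle Z,\mathcal W\Delta\rangle|\le C\sqrt{n\operatorname{rank}\Delta}\ \|\mathcal W\Delta\|\qquad\text{for all }\Delta.\tag{6}$$

We also use an elementary fact. Let $W$ be symmetric, let $D=(\lambda_q(W)I-W)_+$ be the positive part, and let $P$ be a projection of rank $q$. Writing $W=\lambda_qI+(W-\lambda_qI)_+-D$ gives
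$$\operatorname{tr}PW\le\sum_{l\le q}\lambda_l(W)-\operatorname{tr}PD,\qquad W\succeq\lambda_q(W)I-D.\tag{7}$$

Sums like those in the next lemma arise for the spherical spin glass [9]. We bound them by the usual integration by parts.

**Lemma 3.** *Let $G$ be an $m\times m'$ standard Gaussian matrix, with $m\le m'\asymp n$ and $m\to\infty$. Let $\lambda_i=\lambda_i(GG^T)$ and fix $q$.*

*(a) $\mathbb E\sum_{i>q}(\lambda_q-\lambda_i)^{-1}\le C\sqrt{m/m'}$.*

*(b) If $m/n$ and $m'/n$ have positive limits, then*
$$\lim_{\theta\downarrow0}\ \limsup_n\ \mathbb E\sum_{q<i\le\theta n}(\lambda_q-\lambda_i)^{-1}=0 .$$

*Proof.* The ordered eigenvalues have density proportional to
$$\prod_i\lambda_i^{(m'-m-1)/2}e^{-\lambda_i/2}\prod_{i<j}(\lambda_i-\lambda_j),$$
which vanishes when two of them meet. For $l\le q$, its derivative in $\lambda_l$ therefore integrates to zero. Summing over $l\le q$ gives
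$$\mathbb E\sum_{l\le q<i}\frac1{\lambda_l-\lambda_i}=\sum_{l\le q}\mathbb E\Big(\frac12-\frac{m'-m-1}{2\lambda_l}\Big)\le\frac{q\sqrt m}{\sqrt m+\sqrt{m'}}+O(1/n).\tag{8}$$
Here we used Jensen's inequality, $\mathbb E\lambda_1\le(\sqrt m+\sqrt{m'})^2+1$, and $\mathbb E\lambda_q^{-1}=O(1/n)$. The last bound follows by keeping only $q$ rows of $G$. This proves (a).

For each $l\le q$, the terms with $i>\theta n$ converge in probability to a truncated Stieltjes integral of the Marchenko–Pastur law at its upper edge. As $\theta\downarrow0$, this integral increases to $\lim\sqrt m/(\sqrt m+\sqrt{m'})$. Subtracting these terms from (8) and using Fatou's lemma proves (b). ∎

### 6.3 Proof of Theorem 1

Let $\nu=(k^3/n)^{1/4}$, so that $\nu^2=k\rho\le k$. Put
$$M_{12}=X_{12}+Z_{12},\qquad M_{21}=X_{21}+Z_{21},\qquad\Xi=\omega\circ Z_{11},$$
and $\Gamma_{11}(K)=2\langle\Xi,K\rangle-\|\omega\circ K\|^2$. Up to an additive constant,
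$$\mathcal F(Y)=\|M_{12}-Y_{12}\|^2+\|M_{21}-Y_{21}\|^2-\Gamma_{11}(Y_{11}-X_{11}).$$
Let $P_0,Q_0$ project on the top $r$ eigenvectors of $W_1=M_{12}M_{12}^T$ and $W_2=M_{21}^TM_{21}$. For projections of rank $r$, define the nonnegative quantities
$$e_1(P)=\operatorname{tr}(P_0-P)W_1,\qquad e_2(Q)=\operatorname{tr}(Q_0-Q)W_2 .$$

*Step 1: projections that fit the strips nearly preserve $X_{11}$.* Let $x=\|(I-P)X_{12}\|$, and let $P_*$ be a rank-$r$ projection with $P_*X_{12}=X_{12}$. We have $\|Z_{12}P_{V_2}\|\le C\sqrt k$ and $\|Z_{12}Z_{12}^T-m_2I\|_2\le C\sqrt{nk}$. Therefore
$$e_1(P)\ge\operatorname{tr}(P_*-P)W_1\ge x^2-C\sqrt k\,x-C\sqrt{nk}.$$
Also $\|(I-P)X_{11}\|\le C\rho x$. The same holds for $Q$, so
$$e_1(P)+e_2(Q)\le Ck\quad\Longrightarrow\quad\|X_{11}-PX_{11}Q\|\le C'\rho(nk)^{1/4}=C'\nu.\tag{9}$$

*Step 2: a minimizer fits the strips.* Let $Y$ be a $1$-minimizer. Choose rank-$r$ projections with $PY_{1\bullet}=Y_{1\bullet}$ and $Y_{\bullet1}Q=Y_{\bullet1}$. By Lemma 1 we may compare $Y$ with the blocks $P_0X_{11}Q_0$, $P_0M_{12}$ and $M_{21}Q_0$.

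Since $\|\Xi\|_2\le C\sqrt k$, we have $\Gamma_{11}(Y_{11}-X_{11})\le Ck$. By (9), $\Gamma_{11}(P_0X_{11}Q_0-X_{11})\ge-Ck$. Hence
$$e_1(P)+e_2(Q)+\|Y_{12}-PM_{12}\|^2+\|Y_{21}-M_{21}Q\|^2\le Ck.\tag{10}$$
Let $D_i=(\lambda_r(W_i)I-W_i)_+$. By (7), $\operatorname{tr}PD_1+\operatorname{tr}QD_2\le Ck$. Since $\lambda_r(W_i)\ge cn$, (7) and (10) also give
$$\sigma_r(Y_{12}),\ \sigma_r(Y_{21})\ge c\sqrt n .$$
Finally, $\|Y_{12}-X_{12}\|\le C\sqrt n$ by (5) and (6).

*Step 3: the core is nearly singular.* The matrix $W_1$ is the Wishart matrix $Z_{12}P_{V_2}^\perp Z_{12}^T$ plus a positive semidefinite matrix of rank at most $r$. Interlacing and Lemma 3(a) give
$$\sum_{i>2r}(\lambda_r(W_1)-\lambda_i(W_1))^{-1}=O_P(\rho),$$
and likewise for $W_2$. Thus $H_i=(I+D_i/k)^{-1/2}$ satisfies $\|H_i\|^2\le2r+O_P(\nu^2)$.

The $H_i$ are independent of $\Xi$. Step 2 shows that $\|H_1^{-1}P\|_2$ and $\|H_2^{-1}Q\|_2$ are bounded. By Lemma 2,
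$$\|P\Xi Q\|_2\le C\|H_1\Xi H_2\|_2=O_P(1+\nu).$$
Now compare $Y$ with the blocks obtained by replacing its core by $PX_{11}Q$. For $K=Y_{11}-PX_{11}Q$, this comparison and (9) give
$$\|\omega\circ K\|^2\le2\langle P\Xi Q,K\rangle+C\nu\|K\|+1 .$$
So $\|K\|=O_P(1+\nu)$, and
$$\kappa:=\sigma_r(Y_{11})\le O_P(1+\nu)+C\rho^2\sigma_r(X).$$

*Step 4: the missing block is large.* Let $u$ be the $r$-th left singular vector of $Y_{11}$ and let $z=Y_{12}^\dagger u$. By Step 2 and Lemma 1,
$$\|z\|\le C/\sqrt n,\qquad\|Y_{22}z\|\ge c\sqrt n/\kappa .$$
On the other hand $\|X_{12}z\|\le1+\|Y_{12}-X_{12}\|\|z\|\le C$, so $\|X_{22}z\|\le C/\rho$. It follows that
$$\|Y-X\|\ge cn/\kappa-Ce_* .$$
With probability at least $1-\varepsilon$, Step 3 bounds $n/\kappa$ below by a constant times $e_*\min\{\sqrt k,(n/k)^{1/4},e_*/\sigma_r(X)\}$. The minimum diverges, so the term $Ce_*$ is absorbed. ∎

### 6.4 Lemmas for the Proportional Case

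From now on $\rho\asymp1$. Let $X_0$ be the rank-$s$ truncation of $X$, carried to canonical coordinates, and let $X_0=U\Sigma V^T$ be its SVD there. We first replace the rank constraint by its tangent cone at $X_0$, a classical device in likelihood asymptotics.

Let $\mathcal T$ be the space of all matrices $RV^T+UR'^T$. Put $F_1=[U_1^\dagger,0]$, $F_2=[V_1^\dagger,0]^T$ and
$$\Pi\Delta=(I-UF_1)\Delta(I-F_2V^T).$$
Then $\Pi$ is an oblique projection with kernel $\mathcal T$. Since $F_1\Delta$ and $\Delta F_2$ involve only observed blocks,
$$\|\Delta-\Pi\Delta\|\le C\|\mathcal W\Delta\|.\tag{11}$$
Let $\mathcal N$ be the orthogonal complement of $\mathcal{WT}$ among matrices with zero missing block. Define
$$\mathcal K=\{\Delta:\operatorname{rank}\Pi\Delta\le q\},\qquad\mathcal C=\overline{P_{\mathcal N}\mathcal W\mathcal K},\qquad\Gamma^*=\sup_{\mathcal C}\Gamma,\qquad Z_0=P_{\mathcal{WT}}Z .$$
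Elements of $\mathcal K$ have rank at most $2r$.

**Lemma 4.** *For every $\delta$-minimizer $Y$ there is $\Delta\in\mathcal K$ with $\|\mathcal W\Delta\|\le C\sqrt n$ and $\|Y-X-\Delta\|\le C\eta\sqrt n$, such that $T=P_{\mathcal N}\mathcal W\Delta$ satisfies*
$$\Gamma^*-\Gamma(T)+\|\mathcal W\Delta-T-Z_0\|^2\le\delta':=\delta+C\eta n.\tag{12}$$

*Proof.* By (6), in both the original problem and the problem over $\mathcal K$, only perturbations with $\|\mathcal W\Delta\|\le C\sqrt n$ matter. For these, define
$$\mathcal R(\Delta)=(I-UF_1)\Delta F_2\,(\Sigma+F_1\Delta F_2)^{-1}F_1\Delta(I-F_2V^T).$$
By (3) the inverse exists and $\|\mathcal R(\Delta)\|\le C\eta\sqrt n$.

For $Y=X_0+\Delta$, the Schur complement $Y-YF_2(F_1YF_2)^{-1}F_1Y$ has rank $\operatorname{rank}Y-s$. It is fixed by $\Pi$, so it equals $\Pi\Delta-\mathcal R(\Delta)$. Moreover $\Pi\mathcal R(\Delta)=\mathcal R(\Delta)$ and $\mathcal R(\Delta\pm\mathcal R(\Delta))=\mathcal R(\Delta)$. Thus subtracting $\mathcal R$ sends feasible perturbations of $X_0$ into $\mathcal K$, and adding $\mathcal R$ sends elements of $\mathcal K$ to feasible perturbations.

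Both $\mathcal R(\Delta)$ and $X-X_0$ have bounded rank and norm at most $C\eta\sqrt n$. By (6) they change $\Gamma$ by at most $C\eta n$. To finish, use the orthogonal decomposition
$$\Gamma(\mathcal W\Delta)=\|Z_0\|^2-\|\mathcal W\Delta-T-Z_0\|^2+\Gamma(T)$$
and the fact that $\mathcal K+\mathcal T=\mathcal K$. ∎

**Coordinates on the cone.** For $\Delta\in\mathcal K$ let $N=\Pi\Delta$. Its observed blocks have the form
$$N_{11}=\mathbf uK\mathbf v^T,\qquad N_{12}=\mathbf uB_1,\qquad N_{21}=B_2\mathbf v^T,$$
where $\mathbf u$ and $\mathbf v$ have $q$ orthonormal columns, orthogonal to $U_1$ and $V_1$ respectively. Put $B_1^\perp=B_1P_{V_2}^\perp$ and $B_2^\perp=P_{U_2}^\perp B_2$. If both have rank $q$, Lemma 1 gives $N_{22}=B_2K^{-1}B_1$. Since $\Delta-N\in\mathcal T$,
$$\|\Delta\|\ge\|P_{U_2}^\perp N_{22}P_{V_2}^\perp\|\ge\sigma_q(B_1^\perp)\,\sigma_q(B_2^\perp)/\|K\|_2.\tag{13}$$

Let $\mathcal S_1$ be the space of matrices supported on block $12$ that satisfy $U_1^TT_{12}=0$ and $T_{12}V_2=0$. Define $\mathcal S_2$ symmetrically on block $21$. Both are subspaces of $\mathcal N$.

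Write $B_1-B_1^\perp=EV_2^T$. Subtracting $\binom{\mathbf uE}{0}V^T\in\mathcal T$ moves this part of the strip into the core. We do the same for $B_2$. With $\bar U_1,\bar V_1$ orthonormal bases for the columns of $U_1,V_1$, we obtain
$$T=\begin{pmatrix}0&\mathbf uB_1^\perp\\B_2^\perp\mathbf v^T&0\end{pmatrix}+S,\qquad S=P_{\mathcal N}\mathcal W\begin{pmatrix}[\bar U_1,\mathbf u]\,\Theta\,[\bar V_1,\mathbf v]^T&0\\0&0\end{pmatrix},\qquad\Theta=\begin{pmatrix}0&*\\ *&K\end{pmatrix}.\tag{14}$$
Here $S$ is orthogonal to $\mathcal S_1$ and $\mathcal S_2$. By Lemma 1, every choice of these parameters gives a point of $\mathcal C$.

We have $\|S\|\asymp\|\Theta\|$. The upper bound is clear. For the lower bound, let $K'$ be the core displayed in (14). Then $S=\mathcal W((K'\oplus0)-J)$ for some $J\in\mathcal T$. Every $J\in\mathcal T$ satisfies $\|P_{U_1}^\perp J_{11}\|\le C\|J_{12}\|$, so $\|P_{U_1}^\perp K'\|\le C\|S\|$. Symmetrically $\|K'P_{V_1}^\perp\|\le C\|S\|$. These two bounds cover all nonzero blocks of $\Theta$.

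Now let
$$G_1=P_{U_1}^\perp Z_{12}P_{V_2}^\perp,\quad G_2=P_{U_2}^\perp Z_{21}P_{V_1}^\perp,\quad W_1=G_1G_1^T,\quad W_2=G_2^TG_2 .$$
Then
$$\Gamma(T)=\operatorname{tr}\mathbf u^TW_1\mathbf u+\operatorname{tr}\mathbf v^TW_2\mathbf v-\|B_1^\perp-\mathbf u^TG_1\|^2-\|B_2^\perp-G_2\mathbf v\|^2+\Gamma(S).\tag{15}$$
Taking $\Theta=0$ shows that $\Gamma^*\ge\sum_{l\le q}(\lambda_l(W_1)+\lambda_l(W_2))$. Each summand is $\Lambda_0+o(n)$, where
$$\Lambda_0=(\sqrt{k_1}+\sqrt{m_2})^2+(\sqrt{k_2}+\sqrt{m_1})^2 .$$

For upper bounds we need a block version of Lemma 2 with sharp constants. We derive it from the following combination of the spectral inclusion theorem of [2] with Lehner's formula [10].

**Theorem 4** ([2, 10]). *Let $\mathbf M$ be a centred symmetric $d\times d$ matrix with jointly Gaussian entries. Let $\sigma^2=\|\mathbb E\mathbf M^2\|_2$, and let $v^2$ be the spectral norm of the covariance matrix of its entries. For every deterministic $\mathbf G\succ0$, with probability at least $1-e^{-t^2}$,*
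$$\mathbf M\preceq\mathbf G^{-1}+\mathbb E[\mathbf M\mathbf G\mathbf M]+C\big(\sqrt{v\sigma}\,\log^{3/4}d+vt\big)I .$$

**Lemma 5.** *Fix $\ell$. Take deterministic orthogonal decompositions of $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$ into boundedly many subspaces, with projections $P_i,Q_j$ and dimensions $d_i,d_j'$. With high probability, every $T$ of rank at most $\ell$ satisfies*
$$\langle Z,T\rangle\le\sum_i\sqrt{d_i}\,\|P_iT\|_*+\sum_j\sqrt{d'_j}\,\|TQ_j\|_*+o(\sqrt n)\|T\|.$$

*Proof.* By rotation invariance the subspaces may be taken to be coordinate blocks. Padding each with $\ell$ coordinates, on which $T$ vanishes, we may assume that all dimensions are at least $\ell$.

Let $\|T\|=1$. Write its blocks as $T_{ij}=E_iK_{ij}E_j'^T$, where $E_i$ and $E'_j$ have $\ell$ orthonormal columns. The array $K$ lies on a sphere of bounded dimension. Both sides of the claim are $O(\sqrt n)$-Lipschitz in $K$, so by a finite net it suffices to treat a fixed $K$.

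Let $\mathbf M=\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$, where $M$ has blocks $K_{ij}\otimes Z_{ij}$. Then $v=O(1)$ and $\sigma=O(\sqrt n)$. Also $2\langle Z,T\rangle=w^T\mathbf Mw$, where $w$ stacks the vectorizations of all $E_i$ and $E'_j$, and $\|w\|=O(1)$.

Apply Theorem 4 with $t=\log n$ and $\mathbf G$ block diagonal, with blocks $J_i\otimes I$ and $J'_j\otimes I$, where
$$J_i=(d_iK_{i\bullet}K_{i\bullet}^T+I)^{-1/2},\qquad J'_j=(d'_jK_{\bullet j}^TK_{\bullet j}+I)^{-1/2}.$$
Since the columns of $E_i$ and $E'_j$ are orthonormal, we get
$$2\langle Z,T\rangle\le\sum_i\operatorname{tr}\big(J_i^{-1}+d_iJ_iK_{i\bullet}K_{i\bullet}^T\big)+\sum_j\operatorname{tr}\big(J_j'^{-1}+d'_jJ'_jK_{\bullet j}^TK_{\bullet j}\big)+o(\sqrt n).$$
The $i$-th term is at most $2\sqrt{d_i}\|K_{i\bullet}\|_*+2\ell$, and $\|K_{i\bullet}\|_*=\|P_iT\|_*$. The column terms are bounded in the same way. ∎

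**Lemma 6.** *There are deterministic orthogonal projections $\bar P=\bar P_1\oplus P_{U_2}^\perp$ and $\bar Q=\bar Q_1\oplus P_{V_2}^\perp$, with $\bar P_1U_1=0$ and $\bar Q_1V_1=0$, such that:*

*(a) $\|\bar P(\mathcal W\Delta)\bar Q-\mathcal W(\bar P\Delta\bar Q)\|\le o(1)\|\mathcal W\Delta\|$ for all $\Delta$.*

*(b) For $T\in\mathcal C$, the blocks $(\bar PT)_{2\bullet}$ and $(T\bar Q)_{\bullet2}$ have rank at most $q$. With high probability, every $T\in\mathcal C$ satisfies*
$$\begin{aligned}\langle Z,T\rangle\le{}&\sqrt{qk_1}\,\|(\bar PT)_{1\bullet}\|+\sqrt{m_1}\,\|(\bar PT)_{2\bullet}\|_*\\&+\sqrt{qk_2}\,\|(T\bar Q)_{\bullet1}\|+\sqrt{m_2}\,\|(T\bar Q)_{\bullet2}\|_*+o(\sqrt n)\|T\|.\end{aligned}\tag{16}$$

*Proof.* Fix $\xi>0$. Divide the first $k_1$ rows into $O(1/\xi)$ groups on which $a_i$ varies by at most $\xi$. The last $m_1$ rows form one further group. Divide the columns similarly, using $b_j$. Rounding $a$ and $b$ gives an operator $\tilde{\mathcal W}$ whose weights are constant on each pair of groups and within a factor $1\pm C\xi$ of those of $\mathcal W$.

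Let $\bar P=\bigoplus_IP_{U_I}^\perp$, where $U_I$ consists of the rows of $U$ in group $I$. Define $\bar Q$ likewise. The map $\Delta\mapsto\bar P\Delta\bar Q$ commutes with $\tilde{\mathcal W}$. This proves (a) with $C\xi$ in place of $o(1)$.

For (b), by continuity it suffices to take $T=\mathcal W\Delta'\in\mathcal N$ with $\Delta'=N+RV^T+UR'^T$ and $\operatorname{rank}N\le q$. The matrix $\tilde T=\tilde{\mathcal W}\Delta'$ has bounded rank. Lemma 2, applied to $(\mathcal W-\tilde{\mathcal W})Z$, gives
$$|\langle Z,T-\tilde T\rangle|\le C\xi\sqrt n\,\|T\|.$$

On a row group, $\tilde T_{I\bullet}=\Delta'_{I\bullet}\Omega_I$ for a diagonal matrix of weights $\Omega_I$. The two projections in
$$P_{U_I}^\perp\,\tilde T_{I\bullet}\,P_{\Omega_IV}^\perp$$
remove the terms involving $R$ and $R'$, so this matrix has rank at most $q$.

Let $\Omega_i$ be the diagonal matrix of exact weights in row $i$. Since $T\in\mathcal N$, row $i$ of $T$ is orthogonal to the columns of $\Omega_iV$. For $i\in I$ we have $\Omega_I=\Phi\,\Omega_i$ with $\Phi$ diagonal and within $C\xi$ of the identity. It follows that $\|\tilde T_{I\bullet}P_{\Omega_IV}\|\le C\xi\|T_{I\bullet}\|$. This remainder has rank at most $s$, so
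$$\|P_{U_I}^\perp\tilde T_{I\bullet}\|_*\le\sqrt q\,\|P_{U_I}^\perp T_{I\bullet}\|+C\xi\|T_{I\bullet}\|.$$
In the last group the weights are exact and the remainder vanishes, which proves the rank claim. Columns are symmetric.

Apply Lemma 5 to $\tilde T$, splitting each group into the span of $U_I$ (or of the corresponding rows of $V$) and its complement. The spans have dimension at most $s$ and contribute $o(\sqrt n)\|T\|$. Cauchy–Schwarz over the groups gives (16) with error $C\xi\sqrt n\|T\|$. Finally, let $\xi\to0$ sufficiently slowly with $n$. ∎

### 6.5 Proof of Theorem 2

Let $D_1=P_{U_1}^\perp(\lambda_q(W_1)I-W_1)_+$, define $D_2$ symmetrically, and put
$$d^2=\operatorname{tr}\mathbf u^TD_1\mathbf u+\operatorname{tr}\mathbf v^TD_2\mathbf v .$$
For the parameters supplied by Lemma 4, equations (7), (12) and (15) give
$$d^2+\|S\|^2+\|B_1^\perp-\mathbf u^TG_1\|^2+\|B_2^\perp-G_2\mathbf v\|^2\le2\langle Z,S\rangle+\delta'.\tag{17}$$
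We first show that $\|S\|^2=o(n)$, and then improve this to $O(1+\delta')$.

*Step 1: a coarse bound.* Let $g_1,g_2$ be as in Section 5. Since $\gamma<0$, there is $c_0>0$ such that $g_1+g_2$, $1-g_1$ and $1-g_2$ are all at most $1-c_0$ for large $n$.

In (16), bound each nuclear norm by $\sqrt q$ times the Frobenius norm. Replace $\bar P_1,\bar Q_1$ by the larger projections $P_{U_1}^\perp,P_{V_1}^\perp$. Then apply $2\sqrt{qj}\,x\le qj/g+gx^2$ to the four terms, with
$$(j,g)=(k_1,g_1),\quad(m_1,1-g_2),\quad(k_2,g_2),\quad(m_2,1-g_1).$$
The constant terms sum to $q\Lambda_0$. In the quadratic terms, the components of $T$ in $\mathcal S_1$ and $\mathcal S_2$ receive coefficient one, and the core receives at most $g_1+g_2$. Every other component of a strip is removed by at least one of the two projections, so it receives at most $1-c_0$. Therefore
$$\Gamma(T)\le q\Lambda_0-c_0\|S\|^2+o(\sqrt n)\|T\|\qquad(T\in\mathcal C).$$
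Take $B_1^\perp=\mathbf u^TG_1$ and $B_2^\perp=G_2\mathbf v$, and use (15) and (7). For *all* $(\mathbf u,\mathbf v,\Theta)$ with $\|\Theta\|=O(\sqrt n)$, we obtain
$$2\langle Z,S\rangle\le d^2+(1-c_0)\|S\|^2+o(n).\tag{18}$$
For the parameters of a minimizer, (17) and (18) give $\|S\|=o(\sqrt n)$. Then (17) and (6) give $d=o(\sqrt n)$. We fix these parameters.

*Step 2: the contribution of the spectral edge.* Write $\mathbf U=[\bar U_1,\mathbf u]$ and $\mathbf V=[\bar V_1,\mathbf v]$. Then
$$\langle Z,S\rangle=\langle\Xi,\mathbf U\Theta\mathbf V^T\rangle,\qquad\Xi=\omega\circ(P_{\mathcal N}Z)_{11}.$$
The Gaussian matrix $\Xi$ has bounded covariance and is independent of $G_1,G_2$.

For a small $\theta>0$, let $\mathcal E_1$ be spanned by $U_1$ and the top $\lfloor\theta n\rfloor$ eigenvectors of $W_1$. Define $\mathcal E_2$ likewise. A prime denotes the component in $\mathcal E_i$, and a double prime the orthogonal component. By the Marchenko–Pastur law, $D_i\succeq c_\theta nI$ on $\mathcal E_i^\perp$. Hence
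$$\|\mathbf u''\|+\|\mathbf v''\|\le C_\theta\,d/\sqrt n .$$
Expand $\langle Z,S\rangle=\mathbf I+\mathbf{II}+\mathbf{III}$, where
$$\mathbf I=\langle\Xi,\mathbf U'\Theta\mathbf V'^T\rangle,\quad\mathbf{II}=\langle\Xi,\mathbf U''\Theta\mathbf V'^T+\mathbf U'\Theta\mathbf V''^T\rangle,\quad\mathbf{III}=\langle\Xi,\mathbf U''\Theta\mathbf V''^T\rangle .$$
Since $\|\Xi\|_2\le C\sqrt n$, we have $|\mathbf{III}|\le C_\theta\|S\|d^2/\sqrt n=o(1)\,d\|S\|$.

To bound $\mathbf I$, let $\zeta$ be the sum in Lemma 3(b), added over $W_1$ and $W_2$. For $j=1,2,4,8,\dots$ put
$$H_i=P_{\mathcal E_i}(I+D_i/j^2)^{-1/2},\qquad\text{so that }\|H_i\|^2\le r+j^2\zeta .$$
Condition on $G_1,G_2$, and apply Lemma 2 and a union bound. With probability at least $1-Ce^{-z^2/2}$, for all such $j$,
$$\|H_1\Xi H_2\|_2\le C(1+j\sqrt\zeta+z+\sqrt j).$$
Take the smallest such $j\ge d$. Each column of $\mathbf U'$ is then $H_1$ applied to a vector of norm at most $\sqrt2$, and similarly for $\mathbf V'$. Choose $z$ large and, by Lemma 3(b), choose $\theta$ small. With probability at least $1-\varepsilon/2$ we get
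$$|\mathbf I|\le\|S\|\,(C_\varepsilon+c_0d/10).\tag{19}$$

*Step 3: the bilinear term.* We claim that $\mathbf{II}\le(1-c_0/3)\,d\|S\|$. If $d=0$ or $S=0$, then $\mathbf{II}=0$. Otherwise we magnify the parameters until the error term in (18) is negligible.

Fix a small $h>0$, and put $t=h\sqrt n/d$ and $t'=h\sqrt n/\|S\|$. For large $n$ we have $t\ge1$. Define
$$\tilde{\mathbf u}=(\mathbf u'+t\mathbf u'')\big(I+(t^2-1)\mathbf u''^T\mathbf u''\big)^{-1/2},\qquad\tilde\Theta=t'\Theta,$$
and define $\tilde{\mathbf v}$ likewise. These are admissible parameters in (14). We have $t\mathbf u''=O(h)$, and the normalizing factor is a contraction equal to $I+O(h^2)$. The implied constants depend on $\theta$ but not on $h$. Consequently
$$\tilde d^2\le h^2n,\qquad\|\tilde S\|^2=h^2n+O(h^3n),\qquad\langle Z,\tilde S\rangle=t'\,\mathbf I+tt'\,\mathbf{II}+O(h^3n).$$
By (19), $t'\,\mathbf I=o(n)$. Applying (18) to the new parameters gives
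$$2tt'\,\mathbf{II}\le(2-c_0)h^2n+O(h^3n)+o(n).$$
Since $tt'=h^2n/(d\|S\|)$, the claim follows when $h$ is small enough.

*Step 4: conclusion.* Adding the three bounds gives
$$\langle Z,S\rangle\le(1-c_0/5)\,d\|S\|+C_\varepsilon\|S\|.$$
Insert this in (17) and use $2d\|S\|\le d^2+\|S\|^2$. The whole left side of (17) is then at most $C'_\varepsilon(1+\delta')=o(n)$. In particular
$$\|K\|\le\|\Theta\|\le C''_\varepsilon\sqrt{1+\delta'} .$$
By (7), $\sigma_q(\mathbf u^TG_1)^2\ge\lambda_q(W_1)-d^2\ge cn$. Hence $\sigma_q(B_1^\perp)\ge c\sqrt n$, and the same holds for $B_2^\perp$. Equation (13) gives $\|\Delta\|\ge cn/\sqrt{1+\delta'}$. This is of larger order than $\sqrt n$, so the correction $C\eta\sqrt n$ in Lemma 4 is negligible. ∎

### 6.6 Proof of Theorem 3

We first construct a fit to the noise that spreads its energy evenly over rows and columns.

**Lemma 7.** *If $\gamma\ge0$, then $\Gamma^*\ge q\Lambda-o(n)$ with high probability.*

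*Proof.* If $\gamma=0$, then $\Lambda_0=\Lambda+o(n)$, and the bound after (15) suffices. Let $\gamma>0$, and let $w_{ij}$ be the weights of $\mathcal W$.

We use the matrix scaling theorem [4, 12]. A nonnegative matrix can be scaled by positive diagonal matrices to have prescribed positive row and column sums whenever some nonnegative matrix with the same zero pattern has those sums. Spread the masses
$$n_1n_2-n_1m_2-m_1n_2,\qquad n_1m_2,\qquad m_1n_2$$
evenly over blocks $11$, $12$ and $21$. The first is positive because $\gamma>0$. The resulting row sums are $n_2$ and the column sums are $n_1$. So there are positive $x_i,y_j$ such that $\psi_{ij}=x_iw_{ij}y_j$ satisfies
$$\sum_j\psi_{ij}^2=n_2,\qquad\sum_i\psi_{ij}^2=n_1 .$$
These equations make the $x_i$ comparable within each block row, and the $y_j$ within each block column. Hence the $\psi_{ij}$ are bounded.

Let $\mathbf M=\Lambda^{-1/2}\left(\begin{smallmatrix}0&\psi\circ Z\\(\psi\circ Z)^T&0\end{smallmatrix}\right)$. In the moment expansion of $(\mathbf M^p)_{ii}$, the variance tends to zero, and the leading terms of the mean are walks that traverse each edge of a tree twice. Summing over labels from the leaves inward uses only the row and column sums of $\psi_{ij}^2$. The limits are therefore those for $\psi\equiv1$. Thus, uniformly in $i\le n_1$, the spectral measure of $\mathbf M$ at coordinate $i$ converges in probability to the same law, whose support has upper edge $1$.

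Take a continuous $\phi\ge0$ supported in $[1-\xi,1+\xi]$, with $\phi(1)>0$ and $\xi$ small. Put $H=2\phi(\mathbf M)/\operatorname{tr}\phi(\mathbf M)$. Eigenvectors of $\mathbf M$ with positive eigenvalue have half their squared norm in each part, so both diagonal blocks of $H$ have trace one. The convergence above gives
$$\sum_{i\le n_1}|H_{ii}-1/n_1|=o(1),\qquad\|H\|=o(1).$$

Draw independent vectors $(f_l,f'_l)\sim N(0,H)$ for $l\le q$, and let $\mathbb E'$ denote expectation over them. The matrix $Y=\sum_l(x\circ f_l)(y\circ f'_l)^T$ has rank at most $q$, so it lies in $\mathcal K$. By Wick's formula and the column sums of $\psi_{ij}^2$,
$$\mathbb E'\langle Z,\mathcal WY\rangle\ge(1-\xi)q\sqrt\Lambda,\qquad\mathbb E'\|\mathcal WY\|^2=q+o(1),\qquad\|\mathbb E'\mathcal WY\|=o(1).$$
Since $\|Z_0\|\le C\sqrt n$,
$$\Gamma^*\ge\mathbb E'\,\Gamma\big(\sqrt\Lambda\,P_{\mathcal N}\mathcal WY\big)\ge2\sqrt\Lambda\,\mathbb E'\langle Z-Z_0,\mathcal WY\rangle-\Lambda\,\mathbb E'\|\mathcal WY\|^2\ge(1-2\xi)q\Lambda-o(n).$$
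Let $\xi\downarrow0$. ∎

We now prove the theorem. We write $\approx$ for equality up to an error of norm $o(\sqrt n)$.

*Step 1: the shape of a nearly optimal fit.* Let $T\in\mathcal C$ with $\|T\|=O(\sqrt n)$. Let $t_1,t_2$ be the norms of the block rows of $\bar PT$, and $t_3,t_4$ those of the block columns of $T\bar Q$. Put $p_i=\sqrt{n_i/\Lambda}$, so that $p_1+p_2=1$.

In (16), bound the nuclear norms by $\sqrt q\,t_2$ and $\sqrt q\,t_4$. Splitting $\|T\|^2$ in proportions $p_1,p_2$ and completing squares gives
$$\begin{aligned}\Gamma(T)\le q\Lambda+o(n)&-p_1\Big[\big(t_1-\sqrt{q\alpha\Lambda}\big)^2+\big(t_2-\sqrt{q(1-\alpha)\Lambda}\big)^2+\|T-\bar PT\|^2\Big]\\&-p_2\Big[\big(t_3-\sqrt{q\beta\Lambda}\big)^2+\big(t_4-\sqrt{q(1-\beta)\Lambda}\big)^2+\|T-T\bar Q\|^2\Big].\end{aligned}\tag{20}$$
Suppose that $\Gamma(T)\ge q\Lambda-o(n)$. Then both brackets are $o(n)$. Hence $T\approx\bar PT\bar Q$ and, up to $o(n)$,
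$$\|T_{21}\|^2=q(1-\alpha)\Lambda,\qquad\|T_{12}\|^2=q(1-\beta)\Lambda,\qquad\|T_{11}\|^2=q\gamma\Lambda.\tag{21}$$
The two bounds on nuclear norms must also be tight up to $o(\sqrt n)$. So the top $q$ singular values of $T_{21}$ are all $\approx\sqrt{(1-\alpha)\Lambda}$, and those of $T_{12}$ are all $\approx\sqrt{(1-\beta)\Lambda}$.

*Step 2: passing from $T$ to $N$.* By Lemmas 4 and 7, Step 1 applies to the $T$ associated with any $\delta$-minimizer. Write $T=\mathcal W\Delta'$ with $\Pi\Delta'=N$, and let $\bar\Delta=\bar P\Delta'\bar Q$.

Lemma 6(a) gives $\mathcal W(\Delta'-\bar\Delta)\approx0$. Since $\Pi\bar\Delta=\bar\Delta$, applying (11) to $\Delta'-\bar\Delta$ gives $\Delta'\approx N$. Thus $\mathcal WN\approx T$, and (6) gives $\Gamma(\mathcal WN)\ge q\Lambda-o(n)$. Also $B_i\approx B_i^\perp$, and $B_1,B_2$ have the singular values found in Step 1.

*Step 3: all singular values of the core.* Rotate $\mathbf u$ and $\mathbf v$ so that $K=\operatorname{diag}(\kappa_1,\dots,\kappa_q)$. Let $u_l,v_l$ be their columns. Then $\mathcal WN=\sum_lT^{(l)}$, where
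$$T^{(l)}=\begin{pmatrix}\kappa_l\,\omega\circ u_lv_l^T&u_lu_l^TN_{12}\\N_{21}v_lv_l^T&0\end{pmatrix}.$$
These matrices are mutually orthogonal. In the core this uses the additive form of $\omega^2$: for $l\ne l'$,
$$\sum_{i,j}(a_i^{-2}+b_j^{-2})\,(u_l)_i(u_{l'})_i\,(v_l)_j(v_{l'})_j=0 .$$
Hence $\sum_l\Gamma(T^{(l)})\ge q\Lambda-o(n)$.

By Lemma 1, each $T^{(l)}$ belongs to the cone $\mathcal C$ for $(s,q)=(0,1)$. Inequality (20) for that cone gives $\Gamma(T^{(l)})\le\Lambda+o(n)$. So every $T^{(l)}$ is nearly optimal, and (21) for that cone yields
$$\kappa_l^2\,\|\omega\circ u_lv_l^T\|^2=\gamma\Lambda+o(n)\qquad(l\le q).$$

If $\gamma=0$, then $\|K\|=o(\sqrt n)$, and (13) shows that $\|\Delta\|/\sqrt n\to\infty$. If $\gamma>0$, then $\kappa_l^2\asymp\gamma n$ for every $l$, and (13) gives $\|\Delta\|^2\ge cn/\gamma$. For the upper bound, the observed blocks of $N$ and the matrix $\Delta-N$ have norm $O(\sqrt n)$ by (11), while
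$$\|N_{22}\|^2=\|B_2K^{-1}B_1\|^2\le Cn/\gamma .$$
As $\gamma\ge0$ forces $\alpha,\beta>1/L$, these constants depend only on $r$ and $L$. Since $\hat X-X\approx\Delta$, part (i) follows.

*Step 4: the exact error for RCMC.* Here $\omega=\sqrt2$, so $\kappa_l^2=\gamma\Lambda/2+o(n)$. Adding the four blocks of $N$ gives
$$\|N\|^2=q\Lambda\Big[\frac\gamma2+(1-\beta)+(1-\alpha)+\frac{2(1-\alpha)(1-\beta)}\gamma\Big]+o(n)=q\Lambda\,\frac{1-(\alpha-\beta)^2}{2\gamma}+o(n).$$
Replacing $B_i$ by $B_i^\perp$ changes $N$ by $o(\sqrt n)$ and makes it orthogonal to $\mathcal T$. So, with $J=\Delta-N\in\mathcal T$,
$$\|\Delta\|^2=\|N\|^2+\|J\|^2+o(n).$$

By (12) and Step 2, $\mathcal WJ\approx Z_0$. By (11), $\mathcal W$ has a bounded inverse on $\mathcal{WT}$. Since $Z_0$ is standard Gaussian in that space, $\|J\|^2$ equals, up to $o(n)$, the sum of the reciprocal eigenvalues of the quadratic form $\|\mathcal W\cdot\|^2$ on $\mathcal T$.

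Consider the matrices $RV^T+UR'^T$ with $U_i^TR_i=0$ and $V_i^TR'_i=0$ for $i=1,2$. They form a subspace of bounded codimension in $\mathcal T$, on which the squared norm is $\|R\|^2+\|R'\|^2$. By (A3), the quadratic form there equals
$$(1+o(1))\big[(1+\beta)\|R_1\|^2+\beta\|R_2\|^2+(1+\alpha)\|R'_1\|^2+\alpha\|R'_2\|^2\big].$$
Eigenvalue interlacing therefore gives
$$\|J\|^2=s\Big(\frac{k_1}{1+\beta}+\frac{m_1}{\beta}+\frac{k_2}{1+\alpha}+\frac{m_2}{\alpha}\Big)+o(n),$$
which proves (4). ∎
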